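\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\bS}{\hat\beta_{\mathrm S}}
\newcommand{\dR}{\hat\delta_{\mathrm R}}
\newcommand{\dS}{\hat\delta_{\mathrm S}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lR}{\lambda_{\mathrm R}}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{Lasso--Ridge Refitting on New Data:\\ A Fourth-Root Barrier and a Refit That Removes It}
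\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
\citet{liu2025} showed that a ridge correction on the active set of the Lasso lowers the in-sample prediction error once the Lasso penalty exceeds a multiple of $\sqrt{\log(p)/n}$. We determine when it lowers the error on new data. We take i.i.d.\ observations that are bounded or sub-Gaussian, with predictors and response on unit scale, and assume no linear model, sparsity or eigenvalue condition. For Liu's range of ridge parameters, the worst-case threshold for the penalty has the much larger order $(\log(p)/n)^{1/4}$; the lower bound is proved for $p\ge n^2$ and $\log p=o(n)$. Tuning does not change the exponent. For penalties $n^{-\theta}$ with $1/4<\theta<1/2$, there are bounded distributions under which every ridge parameter, including least squares refitting, raises the test error with probability tending to one. We then introduce a rescaled, sign-constrained refit. With high probability it lowers the test error of every nonzero Lasso fit whose penalty lies between a multiple of $\sqrt{\log(p)/n}$ and one, with an extra factor $\log n$ for bounded data. Without its ridge term, it attains most of the gain of the best correction that moves the selected coefficients away from zero.

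\section{Introduction}
The Lasso \citep{tibshirani1996} selects variables by shrinking coefficients, and it is common to undo part of this shrinkage in a second stage. Familiar choices are least squares on the selected variables \citep{belloni2013} and the relaxed Lasso \citep{meinshausen2007}. Most of their theory compares upper bounds, which does not tell us whether the second stage helps on the data at hand. Sometimes it does not \citep{lederer2013}.

Direct comparisons are available for a fixed design. \citet[Lemma~3]{chzhen2019} gave one for the boosted Lasso. \citet{liu2025} proved that a ridge correction on the active set lowers $\|X(\hat\beta-\beta^0)\|_2$ for every design, provided that the Lasso penalty is at least $3\|X^\top\varepsilon/n\|_\infty$ and the ridge penalty is large enough. \citet{liu2026a,liu2026b} studied the size of the gain and more general quadratic corrections. These results measure error at the training points.

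Prediction, however, usually concerns new observations, and the data experiments of \citet{liu2025} use a test set. Distribution-free bounds on the test error of the Lasso are known \citep{greenshtein2004,bartlett2012}. They do not settle the comparison, because their additive remainders can be far larger than the gain from refitting. To our knowledge, it has not been known at which penalties refitting is guaranteed to help on new data.

We answer this question for bounded and for sub-Gaussian i.i.d.\ data on unit scale, with Lasso penalty $\lL\le1$. Our contributions are as follows.
\begin{enumerate}
\item For Liu's range of ridge parameters, Lasso--Ridge lowers the test error with high probability when $\lL\ge C(\log(p)/n)^{1/4}$. This order is sharp when $p\ge n^2$ and $\log p=o(n)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $\lL=n^{-\theta}$ with $1/4<\theta<1/2$, there are bounded distributions under which all ridge parameters are harmful at once (Theorem~\ref{thm:all}). Neither cross-validation nor an oracle can then find a useful one.
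\item A modified refit lowers the test error down to $\lL\asymp\sqrt{\log(p)/n}$, with an extra factor $\log n$ for bounded data. Its test gain matches its training gain up to a small relative error. With ridge parameter zero, it satisfies an oracle inequality over outward corrections that has no additive remainder (Theorem~\ref{thm:main}).
\end{enumerate}
The third result extends to other norms for sub-Gaussian data, and its rescaling part extends to logistic regression with bounded predictors.

The ingredients of our refit have appeared separately. Rescaling the Lasso was studied by \citet{hagiwara2018}, and sign-constrained refitting by \citet{brinkmann2017} and \citet{chzhen2019}. Nonnegative least squares on the signed active variables gives the direction of forward stagewise regression \citep{hastie2007}. Our observation is that a correction whose training gain is at least that of rescaling is large enough to generalize, whereas a more cautious one need not be.

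\section{Preliminaries and Background}
\subsection{Notation, Norms, and Model Assumptions}
The rows of $(X,Y)\in\mathbb R^{n\times p}\times\mathbb R^n$ are independent copies of $(x,y)$. For $u,v\in\mathbb R^n$ put $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The training and test errors are
\[
R_n(\beta)=\tfrac12\|Y-X\beta\|_n^2,\qquad R(\beta)=\tfrac12\EE(y-x^\top\beta)^2 .
\]
The expectation is over a new observation only. The letters $c,C$ denote positive constants, universal unless stated otherwise, and $a\lesssim b$ means $a\le Cb$.

\begin{definition}
The class $\mathcal B_p$ consists of all laws with $\max_j|x_j|\le1$ and $|y|\le1$. The class $\mathcal S_p(K)$ consists of all laws with $\max_j\EE x_j^2\le1$, $\EE y^2\le1$ and
\[
\|x^\top\beta+ty\|_{\psi_2}\le K\|x^\top\beta+ty\|_{L_2}\qquad\text{for all }(\beta,t)\in\mathbb R^{p+1},
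\]
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.
\end{definition}

Neither class restricts the correlations between predictors or requires a linear regression function. The role that $\|X^\top\varepsilon/n\|_\infty$ plays for a fixed design is taken by the random variable
\[
\epsilon_n=\sup_{\|\beta\|_1+|t|\le1}\Big|\,\|X\beta+tY\|_n-\|x^\top\beta+ty\|_{L_2}\Big| .
\]

\subsection{The Lasso Estimator and Its Basic Properties}
For $\lL>0$, let $\bL$ be any minimizer of $R_n(\beta)+\lL\|\beta\|_1$. The residual $r=Y-X\bL$ does not depend on the choice of minimizer.

\begin{definition}
The \emph{equicorrelation set} is $E=\{j:|\langle X_j,r\rangle_n|=\lL\}$. Its signs are $s=\operatorname{sign}(X_E^\top r)$ and its Gram matrix is $\Sigma_{n,E}=X_E^\top X_E/n$. The cone of \emph{outward corrections} is
\[
\cC=\{\delta:\langle X\delta,r\rangle_n=\lL\|\delta\|_1\}
=\{\delta:\delta_{-E}=0,\ s_j\delta_j\ge0\text{ for }j\in E\}.
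\]
The \emph{training gain} and the \emph{test gain} of a correction $\delta$ are
\[
G_n(\delta)=R_n(\bL)-R_n(\bL+\delta),\qquad G(\delta)=R(\bL)-R(\bL+\delta).
\]
\end{definition}

The KKT conditions say that $\langle X\delta,r\rangle_n\le\lL\|\delta\|_1$ for all $\delta$ and that $\bL\in\cC$. Hence
\begin{align}
\|Y\|_n^2&=\|X\bL\|_n^2+2\lL\|\bL\|_1+\|r\|_n^2,\label{eq:pyth}\\
G_n(\delta)&=\lL\|\delta\|_1-\tfrac12\|X\delta\|_n^2,\qquad
\lL\|\delta\|_1\le\|Y\|_n\|X\delta\|_n\qquad(\delta\in\cC).\label{eq:cone}
\end{align}

\section{Definition of a Rescaled Lasso--Ridge Estimator}
The Lasso--Ridge estimator of \citet{liu2025} is $\bR=\bL+\dR$, where
\[
\dR\in\underset{\delta_{-E}=0}{\arg\min}\Big\{R_n(\bL+\delta)+\frac{\lR}2\|\delta\|_2^2\Big\}.
\]
The choice $\lR=0$ gives least squares refitting. Liu's guarantee covers $\lR>2\|\Sigma_{n,E}\|_\infty$, and in that range $\dR\in\cC$. We impose the cone as a constraint and leave the overall scale of the Lasso unpenalized.

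\begin{definition}\label{def:S}
Let $\bL\ne0$ and $\lR\ge0$. Choose
\[
(\hat c,\hat u)\in\underset{c\ge0,\ u\in\cC}{\arg\min}\Big\{R_n\big((1+c)\bL+u\big)+\frac{\lR}2\|u\|_2^2\Big\}.
\]
The \emph{rescaled Lasso--Ridge estimator} is $\bS=\bL+\dS$, where $\dS=\hat c\bL+\hat u$. If $\bL=0$, put $\bS=0$.
\end{definition}

This is a nonnegative least squares problem in $|E|+1$ variables. A minimizer exists by \eqref{eq:cone}, and our results hold for any minimizer. Since $\dS\in\cC$, every nonzero Lasso coefficient keeps its sign and no variable outside $E$ enters.

\begin{proposition}[Reduction in Empirical Risk]\label{prop:train}
If $\bL\ne0$, then $\|X\dS\|_n^2\le\lL\|\dS\|_1\le2G_n(\dS)$ and
\[
G_n(\dS)\ge\frac{\lL^2}2\max\Bigg\{\frac{\|\bL\|_1^2}{\|X\bL\|_n^2},\ \frac{|E|}{\|\Sigma_{n,E}\|_2+\lR}\Bigg\}.
\]
\end{proposition}

\section{Theoretical Results}
\subsection{Enhanced Prediction Performance on New Data}
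\begin{theorem}[Pointwise Improvement of the Test Error]\label{thm:main}
Assume $\max_j\EE x_j^2\le1$ and $\EE y^2\le1$. Consider any sample and any $\lL>0$ with $100\epsilon_n\le\lL\le1$ and $\bL\neq0$. Put $\kappa=\epsilon_n/\lL$. Then, for every $\lR\ge0$,
\[
(1-20\kappa)\,G_n(\dS)\le R(\bL)-R(\bS)\le(1+20\kappa)\,G_n(\dS).
\]
For $\lR=0$ we also have
\[
R(\bL)-R(\bS)\ge(1-40\kappa)\,\sup_{\delta\in\cC}\big\{R(\bL)-R(\bL+\delta)\big\}.
\]
\end{theorem}

The first statement lets us read the test gain off the training data. The second compares $\bS$ with an oracle that knows the distribution and may choose any outward correction, including $\dR$ for any $\lR$ in Liu's range. No term such as $|E|/n$ appears.

\begin{corollary}[Probability of Improvement under Random Design]\label{cor:main}
Let $\alpha\in(0,1)$ and put
\[
\lambda_*=CK^2\sqrt{\frac{\log(2p/\alpha)}n}\ \text{ on }\mathcal S_p(K),\qquad
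\lambda_*=C\log(2n)\sqrt{\frac{\log(2p/\alpha)}n}\ \text{ on }\mathcal B_p .
\]
With probability at least $1-\alpha$, for all $\lL\in[\lambda_*,1]$ with $\bL\ne0$ and all $\lR\ge0$,
\[
R(\bL)-R(\bS)\ge\frac{2\lL^2}5\max\Bigg\{\frac{\|\bL\|_1^2}{\|X\bL\|_n^2},\ \frac{|E|}{\|\Sigma_{n,E}\|_2+\lR}\Bigg\}>0 .
\]
\end{corollary}

Within these ranges, both parameters may depend on the data, and $\bS$ inherits every bound on the test error of the Lasso. For $\lR>2\|\Sigma_{n,E}\|_\infty$, the in-sample gain guaranteed by \citet[Theorem~4.1]{liu2025} is at most $\lL^2|E|/(2\lR)$. The corollary guarantees more than half of this amount on new data. No outward correction can have a threshold of smaller order than $\sqrt{\log(p)/n}$.

\begin{proposition}[Necessity of the Square-Root Order]\label{prop:noise}
Let $x_1,\dots,x_p,y$ be independent uniform signs, with $p\to\infty$ and $\log p=o(n)$. If $\lL\le\frac14\sqrt{\log(p)/n}$, then with probability tending to one $\bL\ne0$ and $G(\delta)<0$ for every nonzero $\delta\in\cC$.
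\end{proposition}

\subsection{The Fourth-Root Barrier}
The original estimator $\bR$ is safe above a much higher threshold.

\begin{theorem}[Improvement above the Fourth Root]\label{thm:upper}
Let the law belong to $\mathcal B_p$ or $\mathcal S_p(K)$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
R(\bL)-R(\bR)\ge\tfrac12G_n(\dR)>0
\]
whenever $C(\log(2p/\alpha)/n)^{1/4}\le\lL\le1$, $E\ne\emptyset$ and $\lR>2\|\Sigma_{n,E}\|_\infty$. On $\mathcal S_p(K)$ the constant $C$ depends on $K$.
\end{theorem}

The proof uses only entrywise concentration of second moments. The same argument gives the fourth-root condition for persistence in \citet{greenshtein2004}, which finer methods improve to nearly a square root \citep{bartlett2012}. For Lasso--Ridge there is no such improvement.

\begin{theorem}[Failure below the Fourth Root]\label{thm:lower}
Let $n\to\infty$, $p\ge n^2$ and $\log p=o(n)$. There are universal constants $c,C,K$ and laws in $\mathcal B_p\cap\mathcal S_p(K)$ with the following property. For every deterministic sequence of penalties with
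\[
C\sqrt{\log(p)/n}\le\lL\le c\,(\log(p)/n)^{1/4},
\]
the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $|E|$ exceeds any fixed number, and for all but one $j\in E$,
\[
s_j\,\EE\big[x_j(y-x^\top\bL)\big]\le-c\,(\log(p)/n)^{1/4}.
\]
\item[(b)] $R(\bR)>R(\bL)$ for every $\lR>2\|\Sigma_{n,E}\|_\infty$.
\end{enumerate}
\end{theorem}

The sample version of the left side of (a) equals $+\lL$. So the KKT conditions report that every selected coefficient is too small, while in the population all but one are too large.

\begin{theorem}[Failure for Every Ridge Parameter]\label{thm:all}
Fix $\theta\in(1/4,1/2)$ and let $\lL=n^{-\theta}$. For all large $n$ there are $p\le n$ and a law in $\mathcal B_p$ such that, with probability tending to one, $X$ has full column rank and
\[
R(\bR)>R(\bL)\qquad\text{for every }\lR\in[0,\infty).
\]
\end{theorem}

Under the same laws, Corollary~\ref{cor:main} gives $R(\bS)<R(\bL)$ for every $\lR\ge0$, with probability tending to one.

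\begin{remark}
In both constructions the Lasso spreads a total coefficient $M$ over many noisy proxies of one variable. It prefers proxies whose noise fits the training sample. This shifts the population correlations by about $M\sqrt{\log(p)/n}$, an effect akin to the bias of high-dimensional least squares under misspecification \citep{mammen1993}. Since $M$ can be of order $1/\lL$, the shift can exceed $\lL$ below the fourth root. The response in these examples is a noiseless, nonlinear function of the predictors. The columns have comparable norms but are not exactly standardized.
\end{remark}

\subsection{Other Penalties and Logistic Regression}
\begin{proposition}[General Norms]\label{prop:norm}
Let $\EE y^2\le1$, and let $\mathcal N$ be a norm with $\|x^\top\beta\|_{L_2}\le\mathcal N(\beta)$ for all $\beta$. Replace $\|\cdot\|_1$ by $\mathcal N$ in the definitions of $\bL$ and $\epsilon_n$ and in the first description of $\cC$. Then the conclusions of Theorem~\ref{thm:main} hold whenever $100\epsilon_n\le\lL\le1$ and $\bL\ne0$. On $\mathcal S_p(K)$, with probability at least $1-\alpha$,
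\[
\epsilon_n\le\frac{CK^2}{\sqrt n}\Big(\EE\sup_{\mathcal N(\beta)\le1}\xi^\top\beta+\sqrt{\log(2/\alpha)}\Big),\qquad \xi\sim N(0,\EE xx^\top).
\]
\end{proposition}

After normalization, this covers the group Lasso, sorted $\ell_1$ penalties and the nuclear norm.

\begin{proposition}[Logistic Regression]\label{prop:logit}
Let $\max_j|x_j|\le1$ and $y\in\{-1,1\}$. Define $R_n$, $R$ and $\bL$ with the loss $\log(1+e^{-yx^\top\beta})$. With probability at least $1-\alpha$, for all $\lL\ge C\sqrt{\log(2p\log(en)/\alpha)/n}$,
\[
R\big((1+\lL\|\bL\|_1)\,\bL\big)\le R(\bL)-\tfrac14\lL^2\|\bL\|_1^2 .
\]
\end{proposition}

\section{Conclusion and Further Studies}
An in-sample guarantee for refitting need not carry over to new data. Over bounded distributions, the penalty above which Lasso--Ridge is safe has exponent $1/4$, however its second stage is tuned. A sign constraint and one free scale parameter restore the exponent $1/2$.

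Several questions remain. We do not know whether a logarithmic factor is needed in Corollary~\ref{cor:main} on $\mathcal B_p$. The law in Theorem~\ref{thm:all} uses a rare event, so the threshold for optimally tuned Lasso--Ridge on $\mathcal S_p(K)$ is open. Finally, our thresholds scale with the size of the response rather than with the noise level, and they may exceed the penalty that is best for the Lasso itself. Guarantees at smaller penalties would be useful under further assumptions.

\appendix
\section*{Appendix}
\section{Technical Lemmas and Key Tools}
\begin{lemma}[Known Probability Bounds]\label{lem:tools}
Let $V\in\mathbb R^{n\times d}$ have rows that are independent copies of $v$.
\begin{enumerate}
\item[(a)] \citep{liaw2017} Suppose that $\EE vv^\top=I_d$ and $\|v^\top h\|_{\psi_2}\le K\|h\|_2$ for all $h$. Let $T$ be a symmetric subset of the Euclidean unit ball, $\xi\sim N(0,I_d)$ and $u\ge0$. With probability at least $1-2e^{-u^2}$,
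\[
\sup_{h\in T}\big|\|Vh\|_n-\|h\|_2\big|\le CK^2\big(\EE\sup_{h\in T}\xi^\top h+u\big)/\sqrt n .
\]
\item[(b)] \citep[Theorem~1.1]{brugiapaglia2021} There are universal constants $a_0\in(0,1)$ and $C_1,C_2$ with the following property. Suppose that $\max_j|v_j|\le1$, $T\subset\{h:\|h\|_1\le D\}$ with $D\ge1$, $0<a<a_0$, and $n\ge C_1a^{-2}D^2\log(ed)\log^2(D^2/a)$. With probability at least $1-2e^{-a^2n/D^2}$,
\[
\sup_{h\in T}\big|\|Vh\|_n^2-\EE(v^\top h)^2\big|\le C_2a\Big(1+\sup_{h\in T}\EE(v^\top h)^2\Big).
\]
\item[(c)] \citep{klein2015} Let $\bar z$ be the mean of $m$ independent uniform signs. If $0<t\le1/2$ and $mt^2\ge6$, then $P(\bar z\ge t)\ge e^{-9mt^2/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Size of $\epsilon_n$]\label{lem:eps}
With probability at least $1-\alpha$, we have $\epsilon_n\le CK^2\sqrt{\log(2p/\alpha)/n}$ on $\mathcal S_p(K)$, and $\epsilon_n\le C\log(2n)\sqrt{\log(2p/\alpha)/n}$ on $\mathcal B_p$.
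\end{lemma}
\begin{proof}
Put $v=(x,y)$, $\Gamma=\EE vv^\top$ and $\|h\|_\Gamma^2=h^\top\Gamma h$. On $\mathcal S_p(K)$, whiten $v$ on the range of $\Gamma$ and apply Lemma~\ref{lem:tools}(a) to $T=\{\Gamma^{1/2}h:\|h\|_1\le1\}$. This set lies in the unit ball and has Gaussian width at most $\sqrt{2\log(2p+2)}$.

On $\mathcal B_p$, put $u=C_3\log(2n)\sqrt{\log(2p/\alpha)/n}$ with $C_3$ large. Since $\epsilon_n\le1$, we may assume $u<a_0/2$. For each $\varrho=2^{-j}\in(u/a_0,1]$, apply Lemma~\ref{lem:tools}(b) with
\[
T=\{h/\varrho:\|h\|_1\le1,\ \|h\|_\Gamma\le\varrho\},\qquad D=1/\varrho,\qquad a=u/\varrho .
\]
The sample size condition holds because $D^2/a\le u^{-2}\le n$. There are at most $\log_2(2n)$ values of $\varrho$, and each fails with probability at most $2e^{-nu^2}$. So with probability at least $1-\alpha$,
\[
\big|\|Vh\|_n^2-\|h\|_\Gamma^2\big|\le2C_2u\varrho
\qquad\text{whenever }\|h\|_1\le1,\ \|h\|_\Gamma\le\varrho .
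\]
Given $h$, take the smallest admissible $\varrho\ge\|h\|_\Gamma$. Either $\|h\|_\Gamma\ge\varrho/2$ or $\varrho\le2u/a_0$. In both cases $|\|Vh\|_n-\|h\|_\Gamma|\lesssim u$.
\end{proof}

\begin{lemma}[Comparison of the Two Gains]\label{lem:gain}
Under the assumptions of Theorem~\ref{thm:main}, let $\delta\in\cC$. Write $L=\lL\|\delta\|_1$, $g=\|X\delta\|_n$ and $B=\|\bL\|_1$. Then
\[
|G(\delta)-G_n(\delta)|\le\kappa\,(5L+2g^2+2\lL Bg).
\]
\end{lemma}
\begin{proof}
Let $V=(X,Y)$, $\Gamma=\EE V^\top V/n$ and $D=\Gamma-V^\top V/n$. The definition of $\epsilon_n$ gives
\begin{equation}\label{eq:quad}
|h^\top Dh|\le2\epsilon_n\|h\|_1\|Vh\|_n+\epsilon_n^2\|h\|_1^2 .
\end{equation}
Apply this to $h/\|h\|_1\pm h'/\|h'\|_1$ and subtract. We obtain
\begin{equation}\label{eq:bil}
|h^\top Dh'|\le2\epsilon_n\big(\|h\|_1\|Vh'\|_n+\|h'\|_1\|Vh\|_n\big)+2\epsilon_n^2\|h\|_1\|h'\|_1 .
\end{equation}
For $h=(\delta,0)$ and $h'=(-\bL,1)$ we have
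\begin{equation}\label{eq:diff}
G(\delta)-G_n(\delta)=h^\top Dh'-\tfrac12h^\top Dh .
\end{equation}
Since $\epsilon_n\le\kappa\le0.01$, we have $\|Y\|_n\le1.01$ and $g\le1.01\|\delta\|_1$. By \eqref{eq:pyth} and \eqref{eq:cone}, $\|r\|_n\le1.01$, $\lL B\le1$ and $L\le1.01g$. Also $\epsilon_n\|\delta\|_1=\kappa L$. Therefore
\begin{align*}
|h^\top Dh'|&\le2.02\,\kappa L+2\epsilon_n(1+B)g+2\kappa L\,\epsilon_n(1+B)\le5\kappa L+2\kappa\lL Bg,\\
\tfrac12|h^\top Dh|&\le\kappa Lg+\tfrac12\kappa^2L^2\le2\kappa g^2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[The Ridge Correction; \citealp{liu2025}]\label{lem:ridge}
Let $E\ne\emptyset$. The vector $(\dR)_E$ solves $(\Sigma_{n,E}+\lR I)\delta=\lL s$. If $\lR>2\|\Sigma_{n,E}\|_\infty$, then
\[
0<s_j\hat\delta_{\mathrm R,j}<\frac{2\lL}{\lR}\quad(j\in E),\qquad
\|\dR\|_1\ge\frac{2\lL|E|}{3\lR},\qquad \|X\dR\|_n^2\le\lL\|\dR\|_1 .
\]
\end{lemma}
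\begin{proof}
The linear system is the normal equation, because $X_E^\top r/n=\lL s$. The Neumann series gives $\|(I+\Sigma_{n,E}/\lR)^{-1}s-s\|_\infty<1$, which is the first claim. The second follows from $\|\dR\|_1=\lL s^\top(\Sigma_{n,E}+\lR I)^{-1}s$ and $\|\Sigma_{n,E}\|_2\le\|\Sigma_{n,E}\|_\infty$. For the third, multiply the normal equation by $\delta^\top$.
\end{proof}

\paragraph{The proxy design.}
Let $0<\eta\le1\le M$. An observation falls in each of four cells $\mathsf A,\mathsf B,\mathsf W,\mathsf U$ with probability $\pi=1/8$. It also carries uniform signs $z_1,\dots,z_k$, independent of each other and of the cell. The $k+2$ predictors and the response are
\[
\begin{array}{c|cccc}
&\mathsf A&\mathsf B&\mathsf W&\mathsf U\\\hline
w&1&1&0&0\\
x_0&-1&-1&-1&1/M\\
x_j\ (1\le j\le k)&1+\eta z_j&1&1&0\\
y&0&2&0&1
\end{array}
\]
and all vanish elsewhere. We call $x_1,\dots,x_k$ the proxies. Dividing all variables by $2$ gives a law in $\mathcal B_{k+2}$, and leaves the estimators unchanged if both penalties are divided by $4$. We work with the undivided variables and write $\lambda$ for their Lasso penalty.

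For coefficients $(\beta_w,\beta_0,\gamma)$, put $S=\one^\top\gamma$, $t=S-\beta_0$ and $b=\beta_w+t$. Let $\hat\pi_{\mathsf A},\hat\pi_{\mathsf B},\dots$ be the empirical cell frequencies, and put
\[
\zeta_j=\frac\eta n\sum_{i\in\mathsf A}z_{ij},\qquad Q(\gamma)=\frac{\eta^2}n\sum_{i\in\mathsf A}(z_i^\top\gamma)^2 .
\]
Then
\begin{align}
2R_n&=\hat\pi_{\mathsf A}b^2+2b\,\zeta^\top\gamma+Q(\gamma)+\hat\pi_{\mathsf B}(2-b)^2+\hat\pi_{\mathsf W}t^2+\hat\pi_{\mathsf U}(1-\beta_0/M)^2,\label{eq:Rn}\\
2R&=\pi\big\{b^2+\eta^2\|\gamma\|_2^2+(2-b)^2+t^2+(1-\beta_0/M)^2\big\}.\label{eq:R}
\end{align}

\begin{lemma}[The Lasso Overshoots]\label{lem:proxy}
Fix $\iota\in(0,1)$. There are constants $c_0,C_0>0$ with the following property. Put $\lambda_0=\sqrt{\log(k)/n}$ and $\Omega=\eta M\lambda_0$. Suppose that $n,k\to\infty$, $\lambda_0\to0$, $\Omega\to0$, and
\[
k^{1-\iota}\ge n\Omega,\qquad C_0\lambda_0\le\lambda\le c_0\min(\Omega,1/M).
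\]
With probability tending to one, $\|\zeta\|_\infty\le2\eta\lambda_0$, all equicorrelation signs equal $+1$, and every Lasso solution satisfies $\beta_w>0$, $\beta_0>0$ and
\[
S\ge\frac M2,\quad Q(\gamma)\lesssim\Omega,\quad |t|\lesssim\lambda_0,\quad
\frac{|1-\beta_0/M|}{M}\lesssim\lambda,\quad \mu:=2\pi(b-1)\gtrsim\Omega .
\]
All constants depend only on $\iota$.
\end{lemma}
\begin{proof}
Each event below has probability tending to one. By Hoeffding's inequality, the four frequencies equal $\pi+O(\lambda_0)$ and $\|\zeta\|_\infty\le2\eta\lambda_0$.

\emph{Step 1: a favourable average of proxies.}
Let $\bar z_j$ be the mean of $z_{ij}$ over $i\in\mathsf A$, and let $T=\{j:\bar z_j\le-\sqrt\iota\,\lambda_0/2\}$. Given the cells, the indices belong to $T$ independently, each with probability at least $k^{-\iota}$ by Lemma~\ref{lem:tools}(c). Hence $|T|\ge k^{1-\iota}/2\ge n\Omega/2$.

Let $\bar\gamma$ be the uniform probability vector on $T$. Given the cells and all the $\bar z_j$, the columns of signs are independent, and $z_{ij}$ has mean $\bar z_j$ for $i\in\mathsf A$. The conditional mean of $Q(\bar\gamma)$ is therefore at most $\eta^2(\max_j\bar z_j^2+1/|T|)$. By Markov's inequality, $M^2Q(\bar\gamma)=O_p(\Omega^2+\Omega/\log k)$. Thus
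\begin{equation}\label{eq:good}
M\zeta^\top\bar\gamma\le-c\,\Omega,\qquad M^2Q(\bar\gamma)=o(\Omega).
\end{equation}

\emph{Step 2: the nonnegative Lasso.}
Let $(\beta_w,\beta_0,\gamma)$ be any minimizer of the Lasso objective over nonnegative coefficients. Comparison with zero shows that $b$, $t$ and $\beta_0/M$ are $O(1)$. Hence $S\lesssim M$ and $|\zeta^\top\gamma|\lesssim\Omega$. Comparison with $(1,M,M\bar\gamma)$, using \eqref{eq:Rn}, now gives
\[
\frac\pi2\big\{2(b-1)^2+t^2+(1-\beta_0/M)^2\big\}\le3\lambda M+o(1).
\]
For $c_0\le10^{-3}$, each of $|b-1|$, $|t|$ and $|1-\beta_0/M|$ is at most $1/4$. So $\beta_w>0$, $\beta_0>0$ and $M/2\le S\le2M$.

Replacing $\gamma$ by $S\bar\gamma$ changes neither $b$, nor $t$, nor the penalty. By optimality and \eqref{eq:good},
\[
2b\,\zeta^\top\gamma+Q(\gamma)\le2bS\,\zeta^\top\bar\gamma+S^2Q(\bar\gamma)\le-c\,\Omega .
\]
It follows that $-\zeta^\top\gamma\gtrsim\Omega$ and $Q(\gamma)\le2b|\zeta^\top\gamma|\lesssim\Omega$.

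\emph{Step 3: stationarity.}
Let $r$ be the residual of this minimizer. The equation for $w$ is
\[
-\hat\pi_{\mathsf A}b-\zeta^\top\gamma+\hat\pi_{\mathsf B}(2-b)=\lambda .
\]
So $\mu=-\zeta^\top\gamma-\lambda+O(\lambda_0)\gtrsim\Omega$ when $c_0$ is small and $C_0\ge1$. The sample correlation of proxy $j$ with $r$ is
\begin{equation}\label{eq:corr}
\lambda-\hat\pi_{\mathsf W}t+\chi_j,\qquad \chi_j=\frac\eta n\sum_{i\in\mathsf A}z_{ij}r_i .
\end{equation}
It equals $\lambda$ when $\gamma_j>0$. Averaging with weights $\gamma_j/S$ gives
\[
\hat\pi_{\mathsf W}t=-\big(b\,\zeta^\top\gamma+Q(\gamma)\big)/S=O(\lambda_0).
\]
The equation for $x_0$ is $\hat\pi_{\mathsf U}(1-\beta_0/M)/M=2\lambda-\hat\pi_{\mathsf W}t$, and its right side is $O(\lambda)$.

\emph{Step 4: removing the sign constraint.}
Let $r^{(j)}$ be the residual of the nonnegative Lasso without proxy $j$. It is independent of the $j$th column of signs, and $\|r^{(j)}\|_n\le2$. By Hoeffding's inequality, $|n^{-1}\sum_{i\in\mathsf A}z_{ij}r^{(j)}_i|\le4\lambda_0$ for all $j$, outside an event of probability $2/k$.

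If $\gamma_j=0$, then $r=r^{(j)}$ by uniqueness of the residual. So \eqref{eq:corr} is at least $\lambda-C\lambda_0$, which is positive for large $C_0$. All correlations thus lie in $(0,\lambda]$, and the minimizer satisfies the KKT conditions of the unconstrained Lasso. Every Lasso solution has the same residual, is therefore nonnegative, and is covered by Steps 2 and 3.
\end{proof}

\section{Proofs of Main Results}
\subsection*{Proof of Proposition~\ref{prop:train}}
The feasible set in Definition~\ref{def:S} is a cone. Differentiating along the ray through $(\hat c,\hat u)$ and using \eqref{eq:cone} gives
\[
\lL\|\dS\|_1=\|X\dS\|_n^2+\lR\|\hat u\|_2^2 .
\]
Together with \eqref{eq:cone}, this proves the first two inequalities. Next, $G_n(\dS)\ge G_n(c\bL+u)-\lR\|u\|_2^2/2$ for every feasible $(c,u)$. Maximizing over $c$ with $u=0$ gives the first term in the maximum. Taking $c=0$ and $u_E=ts$, and maximizing over $t\ge0$, gives the second.\qed

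\subsection*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}
Apply Lemma~\ref{lem:gain} to $\dS$, and write $G_n=G_n(\dS)$. Proposition~\ref{prop:train} and $\|X\bL\|_n\le\|Y\|_n\le1.01$ give
\[
g^2\le L\le2G_n,\qquad \lL B\le1.01\sqrt{2G_n}.
\]
The last inequality is where the free scale is used. Hence $|G(\dS)-G_n|\le(10+4+4.04)\kappa G_n\le20\kappa G_n$.

If $\lR=0$, then $\dS$ maximizes the training gain over $\cC$. Let $\delta\in\cC$ be nonzero, and let $L,g$ now refer to $\delta$. The best multiple of $\delta$ has training gain $L^2/(2g^2)$, so $L\le g\sqrt{2G_n}$. Lemma~\ref{lem:gain} yields
\[
G(\delta)\le(1+7.02\kappa)\,g\sqrt{2G_n}-\frac{1-4\kappa}2g^2
\le\frac{(1+7.02\kappa)^2}{1-4\kappa}\,G_n\le(1+20\kappa)G_n,
\]
since $\kappa\le0.01$. The oracle inequality follows from $(1-20\kappa)/(1+20\kappa)\ge1-40\kappa$.

By Lemma~\ref{lem:eps}, $100\epsilon_n\le\lambda_*$ with probability at least $1-\alpha$. On this event $1-20\kappa\ge4/5$, and Proposition~\ref{prop:train} gives the corollary.\qed

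\subsection*{Proof of Proposition~\ref{prop:noise}}
The $p$ correlations $\langle X_j,Y\rangle_n$ are independent means of uniform signs. By Lemma~\ref{lem:tools}(c), each is at least $\frac13\sqrt{\log(p)/n}$ with probability at least $p^{-1/2}$. So $\bL\ne0$ with probability tending to one. Since $R(\beta)=(1+\|\beta\|_2^2)/2$, every nonzero $\delta\in\cC$ has $G(\delta)=-\delta^\top\bL-\|\delta\|_2^2/2<0$.\qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
Let $\epsilon'$ be the largest absolute entry of the matrix $D$ in \eqref{eq:quad}. We may assume that the stated range of $\lL$ is nonempty. With probability at least $1-\alpha$, we then have $\epsilon'\lesssim\sqrt{\log(2p/\alpha)/n}$. On $\mathcal B_p$ this is Hoeffding's inequality. On $\mathcal S_p(K)$ it follows from \eqref{eq:bil} and Lemma~\ref{lem:eps}, with a constant depending on $K$. For large $C$ we obtain $12\epsilon'\le\lL^2\le1$, and hence $\|Y\|_n^2\le2$.

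By Lemma~\ref{lem:ridge}, $\dR\in\cC$ and $g^2\le L$, in the notation of Lemma~\ref{lem:gain}. From \eqref{eq:pyth} and \eqref{eq:cone} we get $\lL B\le1$, $L\le2$ and $0<L\le2G_n(\dR)$. By \eqref{eq:diff},
\[
|G(\dR)-G_n(\dR)|\le\epsilon'\|\dR\|_1\big(1+B+\tfrac12\|\dR\|_1\big)\le\frac{3\epsilon'L}{\lL^2}\le\tfrac12G_n(\dR).
\]
This proves the theorem.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
Use the proxy design with $k=p-2$, $\eta=1$ and $M=\lambda_0^{-1/2}$, so that $\Omega=1/M=\sqrt{\lambda_0}$. A linear combination of the variables equals a constant plus $z^\top\gamma$ on $\mathsf A$, and is constant on each other cell. Both its $\psi_2$ norm and its $L_2$ norm are comparable to $\|\gamma\|_2$ plus the sum of the absolute values of these constants. So the divided law lies in $\mathcal B_p\cap\mathcal S_p(K)$ for a universal $K$. Lemma~\ref{lem:proxy} applies with $\iota=1/2$.

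With probability tending to one, $|n^{-1}\sum_{i\in\mathsf A}z_{ij}z_{il}|\le3\lambda_0$ for all $j\ne l$. Then $Q(\gamma)\ge\hat\pi_{\mathsf A}\|\gamma\|_2^2-3\lambda_0S^2$, and
\[
\frac1{|E|}\le\frac{\|\gamma\|_2^2}{S^2}\lesssim\frac\Omega{M^2}+\lambda_0\to0 .
\]
By \eqref{eq:R} and Lemma~\ref{lem:proxy}, the population correlations at the Lasso solution satisfy
\begin{gather*}
-\frac{\partial R}{\partial\beta_w}=-\mu,\qquad
-\frac{\partial R}{\partial\gamma_j}=-\mu-\pi t-\pi\gamma_j\le-\frac\mu2,\\
-\frac{\partial R}{\partial\beta_0}=\mu+\pi t+\frac{\pi(1-\beta_0/M)}M\lesssim\mu .
\end{gather*}
All signs are $+1$ and $\mu\gtrsim\sqrt{\lambda_0}$, so (a) holds. By convexity of $R$ and Lemma~\ref{lem:ridge},
\[
G(\dR)\le-\nabla R(\bL)^\top\dR\le-\frac\mu2\|\dR\|_1+C\mu\,\hat\delta_{\mathrm R,0}
\le\frac{\mu\lambda}{\lR}\Big(2C-\frac{|E|}3\Big)<0 .
\]
This proves (b).\qed

\subsection*{Proof of Theorem~\ref{thm:all}}
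We again use variables bounded by $2$, with $\lambda=4n^{-\theta}$. Constants may depend on $\theta$, and all sample events have probability tending to one. Put
\[
\iota=\frac{4\theta-1}8,\quad N=n^\iota,\quad k=\lceil N^2n\lambda\rceil,\quad
\eta=\frac1N,\quad M=\frac{N^2\lambda}{\lambda_0},\quad m=\Big\lfloor\frac n{\log^2n}\Big\rfloor .
\]
Then $k\asymp n^{3/4}=o(m)$, and
\begin{equation}\label{eq:par}
\Omega=N\lambda,\qquad \lambda M\lesssim N^{-2},\qquad \eta M\ge1,\qquad k\lambda_0^2\asymp N^2\lambda\log n\to0 .
\end{equation}
Also $k^{1-\iota}\ge k/N\ge n\Omega$, so Lemma~\ref{lem:proxy} applies.

The design has two blocks of predictors, supported on disjoint sets of cells. The Lasso, the refit and the test gain $G=G_{\mathrm I}+G_{\mathrm{II}}$ therefore split over the blocks. Three predictors will each be repeated $m$ times, and Step 4 makes the copies distinct. A total correction $d$ on $m$ copies incurs the ridge penalty $\rho d^2/2$, where $\rho=\lR/m$. All bounds below are uniform in $\lR\ge0$.

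\medskip\noindent\emph{Step 1: the first block.}
Take the proxy design with $w$ repeated $m$ times. Let $E'$ be any set of proxies that contains the support of $\gamma$ and lies in $E$, and put $k'=|E'|$. Consider the ridge correction on the copies of $w$, on $x_0$ and on $E'$. Denote its components by $d_w$ (the total), $d_0$ and $\Delta$. Put $\tau=\one^\top\Delta-d_0$ and $d=d_w+\tau$.

All signs are $+1$, so the correction minimizes $H/2-\lambda(d+2d_0)$, where
\[
H=\big[\hat\pi_{\mathsf A}d^2+2d\,\zeta^\top\Delta+Q(\Delta)\big]+\hat\pi_{\mathsf B}d^2+\hat\pi_{\mathsf W}\tau^2
+\frac{\hat\pi_{\mathsf U}d_0^2}{M^2}+\rho d_w^2+\lR\big(d_0^2+\|\Delta\|_2^2\big).
\]
The bracket is nonnegative, and $\tau^2\le(k+1)(d_0^2+\|\Delta\|_2^2)$ with $k+1\le m$. Hence $H\gtrsim(1+\rho)(d^2+\tau^2)+\ell d_0^2$, where $\ell=\lR+M^{-2}$. At the minimum, $H=\lambda(d+2d_0)$. The Cauchy--Schwarz inequality then gives
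\begin{equation}\label{eq:energy}
H\lesssim\lambda^2h,\qquad |d|+|\tau|+|d_0|\lesssim\lambda h,\qquad h:=\frac1{1+\rho}+\frac1\ell .
\end{equation}

Let $A$ be the matrix of the quadratic form $Q$. By Lemma~\ref{lem:tools}(a) and $k=o(n)$, its eigenvalues lie in $[\eta^2/16,\eta^2/4]$. Put $F=A_{E'E'}+\lR I$, which has condition number at most $4$. The normal equations for the proxies have the form $F\Delta=\omega\one-d\,\zeta_{E'}$ for a scalar $\omega$. Since $\|F^{-1}\one\|_2\le4\,\one^\top F^{-1}\one/\sqrt{k'}$, we get
\begin{equation}\label{eq:Delta}
\|\Delta\|_2\le\frac{4|\one^\top\Delta|}{\sqrt{k'}}+5|d|\,\|F^{-1}\zeta_{E'}\|_2
\lesssim\frac{\lambda h}{\sqrt{k'}}+\frac{|d|\,\eta\lambda_0\sqrt{k'}}{\eta^2+\lR}.
\end{equation}
By \eqref{eq:par}, $\eta\lambda_0h\le2\Omega M\to0$. Therefore
\[
|\zeta^\top\Delta|\lesssim\eta\lambda_0\lambda h+k\lambda_0^2|d|=o(\lambda)+o(|d|).
\]
Moreover $\rho h\le2$, so $\rho^2\tau^2\le(k+1)\rho H/m=o(\lambda^2)$. The normal equation for $w$ is
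\[
(\hat\pi_{\mathsf A}+\hat\pi_{\mathsf B}+\rho)\,d=\lambda+\rho\tau-\zeta^\top\Delta .
\]
It follows that $d>0$ and $d\asymp\lambda/(1+\rho)$.

Next, $\eta^2\|\gamma\|_2^2\le16Q(\gamma)\lesssim\Omega$ and $1/\sqrt{k'}\le\|\gamma\|_2/S$. By \eqref{eq:Delta} and \eqref{eq:par},
\[
\eta^2|\gamma^\top\Delta|\lesssim\frac\Omega M\lambda h+\frac{\lambda\eta^2\sqrt{\Omega k\lambda_0^2}}{\ell}
\lesssim\eta\lambda_0\lambda h+\frac{\lambda^2}{\ell}\sqrt{\frac{\log n}N}\lesssim\lambda^2h .
\]
By convexity, \eqref{eq:R}, \eqref{eq:energy} and Lemma~\ref{lem:proxy},
\begin{equation}\label{eq:GI}
G_{\mathrm I}\le-\mu d-\pi t\tau+\frac{\pi(1-\beta_0/M)}Md_0-\pi\eta^2\gamma^\top\Delta
\le-\frac{cN\lambda^2}{1+\rho}+C\lambda^2h .
\end{equation}

\medskip\noindent\emph{Step 2: the second block.}
Add cells $\mathsf C,\mathsf D$ of probability $1/8$ each, and a cell $\mathsf Z$ of probability $q=1/(n\log n)$. The sample misses $\mathsf Z$ with probability tending to one. Put $a=m^{-1/2}$ and $\xi=a\sqrt\lambda$, and define
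\[
\begin{array}{c|ccc}
&\mathsf C&\mathsf D&\mathsf Z\\\hline
v_1&1&0&0\\
v_2&1-a&\xi&1\\
y&1&\xi(1/2+8/a)&0
\end{array}
\]
The response on $\mathsf D$ tends to zero. Each of $v_1,v_2$ vanishes on all other cells and is repeated $m$ times.

For total coefficients $\beta_1,\beta_2$, put $b'=\beta_1+(1-a)\beta_2$. The KKT equations with positive signs are
\[
\hat\pi_{\mathsf C}(1-b')=\lambda,\qquad \hat\pi_{\mathsf D}\,\xi^2(1/2+8/a-\beta_2)=a\lambda .
\]
Their solution has $b'\to1$ and $\beta_2=1/2+(8-1/\hat\pi_{\mathsf D})/a=1/2+O_p(\sqrt{m/n})$. Both coefficients tend to $1/2$, so this is the Lasso solution.

Let $d_1,d_2$ be the total corrections, and put $d'=d_1+(1-a)d_2$. They minimize $H'/2-\lambda(d'+ad_2)$, where
\[
H'=\hat\pi_{\mathsf C}d'^2+\hat\pi_{\mathsf D}\xi^2d_2^2+\rho\big\{(d'-(1-a)d_2)^2+d_2^2\big\}.
\]
In the variables $(d',d_2)$, the matrix of $H'$ is positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative, so $d',d_2>0$. Since $\rho=a^2\lR$, the normal equation for $d_2$ gives
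\[
d_2\ge\frac{a\lambda}{\xi^2+2\rho}\ge\frac{\lambda\sqrt m}{2(\lambda+\lR)} .
\]
Also $\lambda(d'+ad_2)=H'\gtrsim(1+\rho)d'^2+(\lambda+\lR)(ad_2)^2$. As in \eqref{eq:energy}, this yields $H'\lesssim\lambda^2/(1+\rho)+\lambda^2/(\lambda+\lR)$.

By convexity and the KKT equations, the test gains on $\mathsf C$ and $\mathsf D$ are at most $(\pi/\hat\pi_{\mathsf C})\lambda d'$ and $(\pi/\hat\pi_{\mathsf D})a\lambda d_2$. The gain on $\mathsf Z$ is at most $-qd_2^2/2$. Thus
\begin{equation}\label{eq:GII}
G_{\mathrm{II}}\le\frac{C\lambda^2}{1+\rho}+\frac{C\lambda^2}{\lambda+\lR}-\frac{qm\lambda^2}{8(\lambda+\lR)^2}.
\end{equation}

\medskip\noindent\emph{Step 3: adding the blocks.}
From \eqref{eq:GI} and \eqref{eq:GII}, for large $n$,
\[
\frac G{\lambda^2}\le-\frac{cN}{1+\rho}+\frac C{\lR+M^{-2}}+\frac C{\lR+\lambda}-\frac{c}{(\lR+\lambda)^2\log^3n}.
\]
If $\lR\ge N^{-1/2}$, the two positive terms are $O(\sqrt N/(1+\rho))$, and the first term absorbs them. If $\lR<N^{-1/2}$, then
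\[
\frac{(\lR+\lambda)^2}{\lR+M^{-2}}+\lR+\lambda\le3\lR+2\lambda^2M^2+\lambda\lesssim N^{-1/2}=o(\log^{-3}n),
\]
and the last term absorbs them. In both cases,
\begin{equation}\label{eq:harm}
(1+\lR)\,G\le-\lambda^2\qquad\text{for all }\lR\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: making the copies distinct.}
Add $3m$ cells of probability $1/(24m)$, one for each copy. On the cell of copy $l$, that copy equals $\nu\in(0,1)$, and all other predictors and the response vanish. Put the remaining probability on $(x,y)=0$. Then $p=3m+k+1\le n$. All the new cells have positive empirical frequencies $\hat\pi_l$, outside an event of probability $3me^{-n/(24m)}\to0$. In that case $X$ has full column rank, because $Q$ is positive definite and $\mathsf U$ is observed.

The new cells add $\frac{\nu^2}2\sum_l\hat\pi_l\beta_l^2$ to $R_n$. The Lasso therefore splits the total of each group in proportion to $1/\hat\pi_l$. The totals and the other coefficients solve the previous Lasso problem with an additional quadratic term of order $\nu^2$. Likewise, the refit splits each total correction in proportion to $1/(\lR+\nu^2\hat\pi_l)$. The total corrections solve the previous ridge problem, with $\rho$ replaced in each group by
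\[
\Big(\sum_l\frac1{\lR+\nu^2\hat\pi_l}\Big)^{-1}\in[\rho,\rho+\nu^2].
\]

Fix $n$ and a configuration of cells and signs on which the preceding events hold, and let $\nu\to0$. The Gram matrix of $w,x_0,\dots,x_k,v_1,v_2$ is positive definite. So the Lasso solution, with each group merged, converges to the one in Steps 1 and 2. For small $\nu$, all copies and $x_0$ are active, all signs are $+1$, and the equicorrelated proxies form a set $E'$ of the kind allowed in Step 1.

The inverse of the merged ridge matrix has norm $O(1/(1+\lR))$. Hence $(1+\lR)$ times the merged correction is bounded. It differs from its value at $\nu=0$, for the same $E'$, by $O(\nu^2)$ uniformly in $\lR\ge0$. Consequently $(1+\lR)G$ changes by $o(1)$ uniformly in $\lR$, and by \eqref{eq:harm} it stays negative.

There are finitely many configurations, and their probabilities do not depend on $\nu$. A single $\nu>0$ therefore works for all of them.\qed

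\subsection*{Proof of Proposition~\ref{prop:norm}}
The KKT conditions give $\langle X\delta,r\rangle_n\le\lL\mathcal N(\delta)$, with equality at $\bL$. So $\cC$ is a closed convex cone containing $\bL$. Besides this, the proof of Theorem~\ref{thm:main} uses only that $\|\cdot\|_1$ is a norm dominating $\|x^\top\beta\|_{L_2}$. It does not use the term involving $|E|$ in Proposition~\ref{prop:train}. The bound on $\epsilon_n$ follows as in Lemma~\ref{lem:eps}, since the Gaussian width is now at most $1+\EE\sup_{\mathcal N(\beta)\le1}\xi^\top\beta$.\qed

\subsection*{Proof of Proposition~\ref{prop:logit}}
Let $\phi(t)=\log(1+e^{-t})$ and $\psi(t)=-t\phi'(t)=t/(1+e^t)$. Then $|\psi'|\le2$, $|\psi(t)-t/2|\le t^2/4$ and $t^2\phi''(t)\le1/2$. Write $\EE_n$ for the sample mean, and put $u=\sqrt{\log(2p\log(en)/\alpha)/n}$. With probability at least $1-\alpha$,
\[
\big|(\EE_n-\EE)\,\psi(yx^\top\beta)\big|\lesssim u\|\beta\|_1\qquad\text{whenever }\|\beta\|_1\le\sqrt n .
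\]
For $\|\beta\|_1\ge n^{-1/2}$, this follows from symmetrization, contraction \citep[Theorem~4.12]{ledoux1991} and the bounded differences inequality, applied on the $O(\log(en))$ balls of radii $2^jn^{-1/2}$. For smaller $\beta$, it follows from Hoeffding's inequality for $(\EE_n-\EE)(yx)$ and the bound on $\psi(t)-t/2$.

Put $c=\lL\|\bL\|_1$. Comparison with zero gives $c\le\log2$, so $\|\bL\|_1\le\sqrt n$. The KKT conditions give $\EE_n\psi(yx^\top\bL)=c$. For large $C$, it follows that $\EE\psi(yx^\top\bL)\ge c/2$. Taylor's formula gives $\phi((1+c)t)\le\phi(t)-c\psi(t)+c^2/4$. Taking expectations at $t=yx^\top\bL$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem[Bartlett et al.(2012)]{bartlett2012}
P.~L. Bartlett, S.~Mendelson and J.~Neeman. $\ell_1$-regularized linear regression: persistence and oracle inequalities. \emph{Probability Theory and Related Fields}, 154:193--224, 2012.
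\bibitem[Belloni and Chernozhukov(2013)]{belloni2013}
A.~Belloni and V.~Chernozhukov. Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli}, 19:521--547, 2013.
\bibitem[Brinkmann et al.(2017)]{brinkmann2017}
E.-M. Brinkmann, M.~Burger, J.~Rasch and C.~Sutour. Bias reduction in variational regularization. \emph{Journal of Mathematical Imaging and Vision}, 59:534--566, 2017.
\bibitem[Brugiapaglia et al.(2021)]{brugiapaglia2021}
S.~Brugiapaglia, S.~Dirksen, H.~C. Jung and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Applied and Computational Harmonic Analysis}, 53:231--269, 2021.
\bibitem[Chzhen et al.(2019)]{chzhen2019}
E.~Chzhen, M.~Hebiri and J.~Salmon. On Lasso refitting strategies. \emph{Bernoulli}, 25:3175--3200, 2019.
\bibitem[Greenshtein and Ritov(2004)]{greenshtein2004}
E.~Greenshtein and Y.~Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 10:971--988, 2004.
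\bibitem[Hagiwara(2018)]{hagiwara2018}
K.~Hagiwara. On an improvement of LASSO by scaling. arXiv:1808.07260, 2018.
\bibitem[Hastie et al.(2007)]{hastie2007}
T.~Hastie, J.~Taylor, R.~Tibshirani and G.~Walther. Forward stagewise regression and the monotone lasso. \emph{Electronic Journal of Statistics}, 1:1--29, 2007.
\bibitem[Klein and Young(2015)]{klein2015}
P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44:1154--1172, 2015.
\bibitem[Lederer(2013)]{lederer2013}
J.~Lederer. Trust, but verify: benefits and pitfalls of least-squares refitting in high dimensions. arXiv:1306.0113, 2013.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liaw et al.(2017)]{liaw2017}
C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169, 277--299. Springer, 2017.
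\bibitem[Liu(2025)]{liu2025}
G.~Liu. Lasso--Ridge refitting: a two-stage estimator for high-dimensional linear regression. arXiv preprint, December 2025.
\bibitem[Liu(2026a)]{liu2026a}
G.~Liu. Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100, 2026.
\bibitem[Liu(2026b)]{liu2026b}
G.~Liu. Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933, 2026.
\bibitem[Mammen(1993)]{mammen1993}
E.~Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics}, 21:255--285, 1993.
\bibitem[Meinshausen(2007)]{meinshausen2007}
N.~Meinshausen. Relaxed Lasso. \emph{Computational Statistics and Data Analysis}, 52:374--393, 2007.
\bibitem[Tibshirani(1996)]{tibshirani1996}
R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.
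\end{thebibliography}
\end{document}
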